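# Sharp well-posedness and optimal boundary control for a reversible reaction-diffusion system with measure data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reaction-diffusion system for $A+B\rightleftharpoons C$ with mass-action kinetics and arbitrary positive diffusion constants on a bounded Lipschitz domain in $\mathbb R^n$, $n\ge2$. The initial concentrations are finite nonnegative measures, and the boundary fluxes are nonnegative and integrable. A nonnegative solution with integrable reaction rate exists if and only if the common part of the initial measures of $A$ and $B$ vanishes on sets of capacity zero. The solution is unique. It depends Lipschitz continuously on the data, from total variation to space-time $L^p$ for $p<1+2/n$, with a constant independent of the size of the data and of the forward rate. For $n=3$ we apply this to nonnegative boundary controls with bilateral and integral constraints. Optimal controls exist, and a stationary control with small terminal residual is the unique global minimizer. When the residual is measured in $L^\infty$, the threshold does not depend on the initial concentrations.

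*Key words and phrases.* Reaction-diffusion equations, measure data, uniqueness, duality estimates, optimal boundary control, second-order conditions.

## 1. Introduction

This paper deals with two substances $A$ and $B$ that diffuse in a vessel and combine to form a product $C$, while $B$ is supplied through the wall at a controlled rate. Griesse and Volkwein [GV03] analyzed this problem in three dimensions, for square integrable initial data and without the backward reaction $C\to A+B$. Their analysis rests on a well-posedness theorem in the energy space [GV03, Theorem 2.3]. It leads to a second-order sufficient condition for controls whose terminal state is close to the target [GV03, Theorem 3.15]. The admissible distance depends on norms of the state.

We strengthen both theorems for nonnegative data. A sign condition is unavoidable, since negative data can blow up (Remark 2.4). Our main result, Theorem 2.2, includes the backward reaction, holds in every dimension $n\ge2$, and determines exactly which nonnegative initial measures are admissible. It gives uniqueness and a global Lipschitz estimate, assuming only that the reaction rate is integrable. Theorem 3.4 then gives, for $n=3$, global instead of local optimality under a smallness condition on the residual.

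For bounded data the reversible system has global classical solutions; see [Rot84] and the survey [Pie10]. For integrable data, weak solutions are known to exist [Pie10, PR16, LP20], while uniqueness of weak solutions is among the general questions left open in [Pie10]. The weak-strong uniqueness theorems in [Fis17, HT26] require one of the two solutions to be bounded. We know of no earlier uniqueness theorem for the reversible system with $L^1$ data, $n\ge3$ and arbitrary diffusion constants.

Measure data are classical for the scalar equation $y_t-\Delta y+y^2=0$. Brezis and Friedman [BF83] excluded Dirac masses for $n\ge2$, and Baras and Pierre [BP84] found the exact capacity condition. Our criterion reduces to theirs when the reaction is irreversible and the reactants have the same data and diffusion constant. Initial traces for a different absorption system are studied in [BGY10]. On the control side, let us mention [BJT10] for a related model in one space dimension and [CCM26] for cubic systems with continuous initial data and state constraints. The idea of certifying global optimality of a stationary point by a smallness condition appears in [ADH16] for scalar elliptic equations.

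Three ingredients of the proof are known: the $L^1$ contraction for $A+B\to C$, familiar from fast reaction limits (compare [HHP96]); the duality method of Pierre and Schmitt [PS97], see also [CDF14]; and the transfer of $L^p$ bounds between species by maximal regularity [HMP87]. The contraction works in $L^1$, where maximal regularity fails. We close this gap by an $L^1$–$L^p$ duality estimate for the *difference* of two solutions (Lemma A.1).

Section 2 treats the state equations and the existence of optimal controls. Optimality conditions are derived in Section 3, and Section 4 contains concluding remarks. The longer proofs are collected in two appendices.

## 2. The problem formulation

In this section we fix the solution concept, state the well-posedness theorem and set up the control problem.

### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain with boundary $\Gamma$. Put $Q_t=(0,t)\times\Omega$, $Q=Q_T$ and $\Sigma=(0,T)\times\Gamma$. The constants $d_1,d_2,d_3$ are positive.

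Let $\mathcal A$ be the Neumann realization of $-\Delta$ in $L^2(\Omega)$, and let $P_t=e^{-t\mathcal A}$. The kernel $K_t$ of $P_t$ is symmetric, continuous on $\bar\Omega\times\bar\Omega$ and of integral one. For $t$ in bounded intervals it satisfies
$$
C^{-1}t^{-n/2}e^{-C|x-y|^2/t}\le K_t(x,y)\le Ct^{-n/2}e^{-|x-y|^2/(Ct)};\tag{2.1}
$$
see [GS11, Theorem 3.10].

A *datum* is a triple $\sigma=(\sigma^0,g,f)\in\mathcal D:=\mathcal M(\bar\Omega)\times L^1(\Sigma)\times L^1(Q)$, consisting of an initial measure, a boundary flux and a source. We regard $\sigma$ as a measure on $[0,T]\times\bar\Omega$ with total variation $\|\sigma\|_{\mathcal D}$, and we identify $f\in L^1(Q)$ with $(0,0,f)$. We also use the possibly infinite quantity
$$
\|\sigma\|_*=\|\sigma^0\|_{L^2(\Omega)}+\|g\|_{L^1(0,T;L^2(\Gamma))}+\|f\|_{L^1(0,T;L^2(\Omega))}.
$$
The heat equation with diffusion constant $d_i$ and datum $\sigma$ is solved by
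$$
(G_i\sigma)(t)=P_{d_it}\sigma^0+\int_0^tP_{d_i(t-s)}\big(g(s)\,dS+f(s)\,dx\big)\,ds .
$$
We collect the facts that will be needed.

*Heat potentials.* The operator $G_i$ preserves positivity and maps $\mathcal D$ into $C((0,T];L^1(\Omega))$. It obeys the mass balance $\int_\Omega(G_i\sigma)(t)\,dx=\sigma([0,t]\times\bar\Omega)$. By (2.1) it is bounded into $L^p(Q)$ for $p<1+2/n$. It is compact into $L^1(Q)$, as one sees by cutting off the kernel near $s=t$. Moreover $\|G_i\sigma\|_{L^2(Q)}\le C\|\sigma\|_*$, and $G_i(0,g,f)$ is bounded if $g$ and $f$ are.

*Kato's inequality.* If $z=G_i(\sigma^0,g,f)$, then, with $\operatorname{sgn}0=0$,
$$
z_+\le G_i(\sigma^0_+,g_+,f1_{\{z>0\}}),\qquad |z|\le G_i(|\sigma^0|,|g|,f\operatorname{sgn}z).\tag{2.2}
$$
To obtain this for rough data, apply the chain rule to $P_\delta z$ with a smooth convex approximation of the positive part. Let $\delta\to0$ first, and then remove the approximation.

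*Maximal regularity* [Lam87]. Since $P_t$ is symmetric and contractive on $L^1$ and $L^\infty$, the operator $\mathcal AG_3$ is bounded on $L^p(Q)$ for $1<p<\infty$. Hence $\mathcal T=I+(d_1-d_3)\mathcal AG_3$ is bounded on $L^p(Q_t)$, uniformly in $t\le T$. We have
$$
G_3\sigma=\mathcal TG_1\sigma\qquad\text{for all }\sigma\in\mathcal D.\tag{2.3}
$$
For $P_\delta\sigma$ this follows by subtracting the two heat equations. The limit $\delta\to0$ is taken in $L^p(Q)$ with $1<p<1+2/n$.

*Polar sets* [Lan72, Chapter III]. Let $\Phi(x)=|x|^{2-n}$ for $n\ge3$ and $\Phi(x)=1+\log_+(1/|x|)$ for $n=2$. A Borel set is *polar*, or of capacity zero, if it carries no nonzero finite measure $\nu\ge0$ with $\int\Phi*\nu\,d\nu<\infty$. Polar sets are Lebesgue null. The set $\{\Phi*\nu=\infty\}$ is polar for every finite $\nu\ge0$ with compact support.

### 2.2. The state equations

Let $k>0$ and $\ell\ge0$ be the forward and backward rates. Given nonnegative data $\mu_i=(c_{i0},g_i,f_i)\in\mathcal D$, we consider
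$$
\begin{aligned}
(c_i)_t-d_i\Delta c_i&=f_i-kc_1c_2+\ell c_3&&\text{in }Q,\quad i=1,2,\\
(c_3)_t-d_3\Delta c_3&=f_3+kc_1c_2-\ell c_3&&\text{in }Q,\\
d_i\,\partial c_i/\partial n&=g_i\ \text{ on }\Sigma,\qquad c_i(0)=c_{i0},&&i=1,2,3 .
\end{aligned}\tag{2.4}
$$
The system of [GV03] has rate constants $k_1,k_2,k_3$. Dividing $c_i$ by $k_i$ turns it into (2.4) with $k=k_1k_2$ and $\ell=0$.

**Definition 2.1.** A *solution* to (2.4) is a triple of nonnegative functions $c_i\in L^1(Q)$ such that $c_1c_2\in L^1(Q)$ and
$$
c_i=G_i(\mu_i-kc_1c_2+\ell c_3)\quad(i=1,2),\qquad c_3=G_3(\mu_3+kc_1c_2-\ell c_3).
$$

We write $c_{10}\wedge c_{20}$ for the largest measure below both $c_{10}$ and $c_{20}$. The following theorem is proved in Appendix A.

**Theorem 2.2.** *Let $\mu_1,\mu_2,\mu_3\in\mathcal D$ be nonnegative.*

a) *System (2.4) has a solution if and only if*
$$
(c_{10}\wedge c_{20})(N)=0\quad\text{for every polar set }N\subset\bar\Omega.\tag{2.5}
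$$

b) *The solution is unique. If $c$ and $\hat c$ are solutions with data $\mu$ and $\hat\mu$, then for $1<p<1+2/n$*
$$
\sup_{0<t\le T}\sum_{i=1}^2\|c_i(t)-\hat c_i(t)\|_{L^1(\Omega)}+\sum_{i=1}^3\|c_i-\hat c_i\|_{L^p(Q)}\le C\sum_{i=1}^3\|\mu_i-\hat\mu_i\|_{\mathcal D}.\tag{2.6}
$$

c) *Any two solutions also satisfy*
$$
\sum_{i=1}^3\|c_i-\hat c_i\|_{L^2(Q)}\le C\sum_{i=1}^3\|\mu_i-\hat\mu_i\|_*.\tag{2.7}
$$

*The constants depend only on $\Omega,T,d_1,d_2,d_3,\ell$ and, in b), on $p$.*

**Remark 2.3.**

1) Condition (2.5) holds if one of $c_{10},c_{20}$ lies in $L^1(\Omega)$, or if the two measures are mutually singular. It fails if they have a common atom.

2) The range of $p$ is optimal. The triple $(K_{d_1t}(\cdot,y),0,0)$ is a solution and does not belong to $L^{1+2/n}(Q)^3$.

3) The proof of b) uses only the monotonicity of the forward rate. So b) remains true if $kc_1c_2$ is replaced, also in Definition 2.1, by any rate $r(t,x,c_1,c_2)$ that is nondecreasing in $c_1$ and $c_2$. ◊

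**Remark 2.4.** For $\ell=0$, no fluxes or sources, and $0<t_*<T$, the functions $c_1=c_2=-1/(k(t_*-t))$ solve the first two equations and blow up at $t_*$. Solutions in the energy space are unique [GV03, Appendix A.1.1]. Therefore [GV03, Theorem 2.3], which is stated without a sign condition in the version we cite, needs one. ◊

For nonnegative data, its existence and uniqueness statement is contained in the next result. Here $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$.

**Corollary 2.5.** *If $n\le3$ and the nonnegative data satisfy $c_{i0}\in L^2(\Omega)$, $g_i\in L^2(\Sigma)$ and $f_i\in L^2(Q)$, then the solution belongs to $W(0,T)^3$.*

*Proof.* Comparison with the zero solution in (2.7) gives $c_3\in L^2(Q)$. For $i=1,2$ we have $0\le c_i\le G_i(\mu_i+\ell c_3)\in W(0,T)$. Thus $c_i\in L^\infty(0,T;L^2)\cap L^2(0,T;L^6)$, and $c_1c_2\in L^2(0,T;H^1(\Omega)')$. Linear theory yields the claim. □

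### 2.3. The optimal control problem

For the rest of this section and in Section 3 let $n=3$. Fix nonnegative initial measures satisfying (2.5) and a shape function $0\le\alpha\in L^\infty(0,T;L^2(\Gamma))$. A control $u\in U_+=\{u\in L^2(0,T):u\ge0\}$ acts through $g_2=u\alpha$. All other fluxes and sources vanish. We write $\|u\|$ for the norm in $L^2(0,T)$ and put
$$
S(u)=(c_1(T),c_2(T)),\qquad H=L^2(\Omega)^2 .
$$
Throughout, $M$ is a bound for the total initial mass and for the norms of the controls under consideration.

**Lemma 2.6.** *For $0<\tau\le t\le T$ we have $\|c_1(t)\|_{L^{11/5}(\Omega)}+\|c_2(t)\|_{L^2(\Omega)}\le C_\tau M$. In particular $S(u)\in H$.*

*Proof.* By (2.1), $P_t$ maps $L^{3/2}$ into $L^{11/5}$ with norm at most $Ct^{-7/22}$, and $7/22<1/3$. Hölder's inequality in time and the energy estimate for the heat equation give
$$
\sup_t\|(G_iy)(t)\|_{L^{11/5}}\le C\|y\|_{L^{3/2}(Q)},\qquad \sup_t\|G_2(0,v\alpha,0)(t)\|_{L^2}\le C\|v\|.\tag{2.8}
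$$
By (2.6), $\|c_3\|_{L^{3/2}(Q)}\le CM$. Now use $0\le c_i\le G_i(\mu_i+\ell c_3)$ for $i=1,2$. □

Let $\beta_1,\beta_2\ge0$, $\gamma>0$, $c_{1T},c_{2T}\in L^2(\Omega)$, $u_d\in L^2(0,T)$ and $u_c>0$. Let $u_a,u_b\in L^\infty(0,T)$ with $0\le u_a\le u_b$. We consider
$$
\min_{u\in U}\ J(u)=\sum_{i=1}^2\frac{\beta_i}2\|S_i(u)-c_{iT}\|_{L^2(\Omega)}^2+\frac\gamma2\|u-u_d\|^2+\frac1\varepsilon\Big[\int_0^Tu\,dt-u_c\Big]_+^3 .\tag{P}
$$
This covers both problems of [GV03]. In the *penalized case*, $\varepsilon>0$ and $U=\{u_a\le u\le u_b\}$. In the *constrained case*, the last term is omitted and $U=\{u_a\le u\le u_b,\ \int_0^Tu\,dt\le u_c\}$, which we assume to be nonempty.

**Theorem 2.7.** *Problem (P) has a solution.*

*Proof.* Take a minimizing sequence with $u_j\rightharpoonup u\in U$, states $c^j$ and rates $r_j=kc^j_1c^j_2$. We claim that $(r_j)$ is bounded in $L^1(Q)$ and uniformly integrable.

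By Lemma 2.6 it is bounded in $L^{22/21}((\tau,T)\times\Omega)$ for each $\tau>0$. Let $c^\circ$ be the state for the zero control. On $Q_\tau$, the state $c^j$ coincides with the state for $u_j1_{(0,\tau)}$. Hence (2.6) and the mass balance for $c_1$ yield
$$
\int_{Q_\tau}r_j\le k\int_{Q_\tau}c_1^\circ c_2^\circ+C\tau^{1/2},
$$
and the claim follows.

By compactness of $G_i$, a subsequence of $c^j$ converges in $L^1(Q)^3$ and almost everywhere to some $c$. Vitali's theorem gives $r_j\to kc_1c_2$ in $L^1(Q)$. By (2.8) the flux terms converge weakly in $L^2(\Omega)$ at every time. Thus $c$ is the state for $u$, and $S(u_j)\rightharpoonup S(u)$ in $L^1(\Omega)^2$. The sequence $S(u_j)$ is bounded in $H$, so it converges weakly there too. Weak lower semicontinuity completes the proof. □

## 3. Optimality conditions

For measure data the coefficients of the linearized system are singular at $t=0$. We therefore derive the optimality conditions for (P) from second differences of $S$.

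### 3.1. Smoothness properties of $S$

We equip $L^1(\Omega)^2$ with the sum norm and $L^\infty(\Omega)^2$ with the maximum norm. The next proposition is proved in Appendix B.

**Proposition 3.1.** *There is a constant $L_0$ depending only on $\Omega,T,d_i,\ell,\alpha$, and a constant $L_M$ depending also on $k$ and $M$, with the following property. For $u_0,u_1\in U_+$ of norm at most $M$ and $\theta\in[0,1]$, put*
$$
v=u_1-u_0,\qquad E=(1-\theta)S(u_0)+\theta S(u_1)-S(u_0+\theta v).
$$
*Then $\|S(u_1)-S(u_0)\|_H\le L_M\|v\|$ and*
$$
\|E\|_{L^1}\le kL_0\,\theta(1-\theta)\|v\|^2,\qquad\|E\|_H\le L_M\,\theta(1-\theta)\|v\|^2.\tag{3.1}
$$

**Corollary 3.2.** *For $u\in U_+$ there is a bounded linear operator $S'(u):L^2(0,T)\to H$ such that $R=S(u+v)-S(u)-S'(u)v$ satisfies*
$$
\|R\|_{L^1}\le kL_0\|v\|^2,\qquad\|R\|_H\le L_M\|v\|^2\tag{3.2}
$$
*whenever $u$ and $u+v$ belong to $U_+$ and have norm at most $M$.*

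*Proof.* Put $D(\theta)=(S(u+\theta v)-S(u))/\theta$. For $0<s<\theta\le1$, apply (3.1) to $u$ and $u+\theta v$ with weight $s/\theta$. This gives $\|D(\theta)-D(s)\|_H\le L_M\theta\|v\|^2$, and likewise in $L^1$. Hence $D(s)$ has a limit $S'(u;v)$ as $s\to0$, and $\theta=1$ yields (3.2).

The map $S'(u;\cdot)$ is defined on the convex cone generated by $U_+-u$. It is positively homogeneous and bounded by a multiple of $\|v\|$. It is additive, because (3.1) gives
$$
S\big(u+\tfrac s2(v+w)\big)=\tfrac12S(u+sv)+\tfrac12S(u+sw)+O(s^2).
$$
The cone contains $U_+$, so $S'(u)v=S'(u;v_+)-S'(u;v_-)$ is a bounded linear extension. □

### 3.2. First-order necessary optimality conditions

Let $\rho(u)=\big(\beta_i(S_i(u)-c_{iT})\big)_{i=1,2}$ be the weighted residual. By Corollary 3.2, $J$ is differentiable relative to $U_+$, with
$$
\nabla J(u)=S'(u)^*\rho(u)+\gamma(u-u_d)+\frac3\varepsilon\Big[\int_0^Tu\,dt-u_c\Big]_+^2 .
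$$
The last term is absent in the constrained case. Since $U$ is convex, we obtain the following.

**Theorem 3.3.** *Every local solution $\bar u$ to (P) is stationary, that is, $\langle\nabla J(\bar u),u-\bar u\rangle\ge0$ for all $u\in U$.*

### 3.3. Second-order optimality conditions

Let $M$ bound the total initial mass and $\|u_b\|$. For $\bar u\in U$ put $\rho_s=\rho(\bar u)+s(1,-1)$ and
$$
\Theta(\bar u)=\inf_{s\in\mathbb R}\ \min\big\{kL_0\|\rho_s\|_{L^\infty},\ L_M\|\rho_s\|_H\big\}.
$$

**Theorem 3.4.** *If $\bar u\in U$ is stationary and $\Theta(\bar u)<\gamma/2$, then $\bar u$ is the unique global solution to (P), and*
$$
J(u)\ge J(\bar u)+\Big(\frac\gamma2-\Theta(\bar u)\Big)\|u-\bar u\|^2\qquad\text{for all }u\in U.
$$

*Proof.* Put $v=u-\bar u$ and $R=S(u)-S(\bar u)-S'(\bar u)v$. By the mass balance, $\int_\Omega(S_1(u)-S_2(u))\,dx$ is affine in $u$. So $R$ is orthogonal to $(1,-1)$, and (3.2) gives $|\langle\rho(\bar u),R\rangle_H|\le\Theta(\bar u)\|v\|^2$. Expanding the squares and using the convexity of the penalty term, we find
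$$
J(u)-J(\bar u)-\langle\nabla J(\bar u),v\rangle\ge\langle\rho(\bar u),R\rangle_H+\frac\gamma2\|v\|^2\ge\Big(\frac\gamma2-\Theta(\bar u)\Big)\|v\|^2.\tag{3.3}
$$
Stationarity finishes the proof. □

**Corollary 3.5.** *Consider the penalized case with $\ell=0$ and nonnegative $c_{10},c_{20}\in L^2(\Omega)$. If $\bar u$ is stationary and $\Theta(\bar u)<\gamma/2$, then the second-order sufficient condition of [GV03, Definition 3.14] holds.*

*Proof.* By Corollary 2.5, [GV03, Propositions 3.1 and 3.2] and the implicit function theorem, $J$ extends to a $C^2$ function near $\bar u$ in $L^2(0,T)$. Its Hessian at $\bar u$ is the Hessian of the Lagrangian on the null space of the linearized state equation. From (3.3) we get $J''(\bar u)(v,v)\ge(\gamma-2\Theta(\bar u))\|v\|^2$ for $v\in U-\bar u$. By scaling and closure this holds on the whole tangent cone. Estimate (3.1) of [GV03] bounds the linearized states by $\|v\|$, which gives the required coercivity. □

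**Remark 3.6.** The sufficient condition $2kL_0\|\rho(\bar u)\|_{L^\infty}<\gamma$ has a threshold independent of the initial concentrations, the control constraints and $\varepsilon$. The $L^2$ threshold depends on the initial data only through their total mass. For example, let $\ell=0$, $\beta_2=0$, $c_{1T}=0$ and $c_{10}\in L^\infty(\Omega)$. Then $\|\rho(u)\|_{L^\infty}\le\beta_1\|c_{10}\|_{L^\infty}$ for all $u\in U$. Hence (P) has exactly one stationary point if $\gamma>2kL_0\beta_1\|c_{10}\|_{L^\infty}$, however large $c_{20}$ and $u_b$ are. ◊

## 4. Conclusion

For nonnegative data, the reversible system is well posed exactly under the capacity condition (2.5), and its solution map is globally Lipschitz continuous. In three dimensions this yields a verifiable criterion for global optimality. Some restrictions remain: the constants depend on the backward rate, differences in the product $c_3$ are estimated only in space-time norms, and Theorem 3.4 still requires a small residual.

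## Appendix A. Proofs for Section 2

Throughout this appendix, $1<p<1+2/n$.

### A.1. A duality estimate for differences

**Lemma A.1.** *Let $\sigma_1,\sigma_2\in\mathcal D$, $\omega\in L^1(Q)$ and $z_i=G_i(\sigma_i-\omega)$ for $i=1,2$. Suppose that*
$$
\omega\,(\operatorname{sgn}z_1+\operatorname{sgn}z_2)\ge0\quad\text{a.e. in }Q.\tag{A.1}
$$
*Put $m=|z_1|+|z_2|$, and let $\nu_t$ be the restriction of $\nu=|\sigma_1|+|\sigma_2|$ to times in $[0,t]$. Then, for $0<t\le T$,*
$$
\|m(t)\|_{L^1(\Omega)}\le\|\nu_t\|_{\mathcal D},\qquad\|m\|_{L^p(Q_t)}\le C\|\nu_t\|_{\mathcal D},\qquad\|m\|_{L^2(Q_t)}\le C\|\nu_t\|_*,
$$
*where $C$ depends only on $\Omega,T,d_1,d_2,p$.*

Condition (A.1) holds whenever $\omega$ is the difference of the values of a nondecreasing rate at two pairs that differ by $(z_1,z_2)$.

*Proof.* *Step 1: a conservative majorant.* By (2.2) and (A.1),
$$
|z_1|\le y_1:=G_1(|\sigma_1|+\omega\operatorname{sgn}z_2),\qquad|z_2|\le y_2:=G_2(|\sigma_2|-\omega\operatorname{sgn}z_2).
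$$
The data of $y_1$ and $y_2$ add up to $\nu$, so the mass balance gives the first estimate.

For $\delta>0$, the functions $P_\delta y_i$ are nonnegative and belong to $W^{1,1}(0,T;D(\mathcal A))$. Put $y^\delta=P_\delta(y_1+y_2)$. Then $d_1P_\delta y_1+d_2P_\delta y_2=Dy^\delta$ for a measurable function $D$ with values between $d_1$ and $d_2$. Adding the two equations and integrating by parts, we obtain
$$
\int_Qy^\delta(-\varphi_t+D\mathcal A\varphi)=\int P_\delta\varphi\,d\nu\tag{A.2}
$$
for all $\varphi\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(\mathcal A))$ with $\varphi(T)=0$.

*Step 2: the dual problem.* Let $\tilde D$ be measurable, piecewise constant in time, and have values between $d_1$ and $d_2$. On each time step, $\tilde D\mathcal A$ is nonnegative and self-adjoint in $L^2(\Omega,\tilde D^{-1}dx)$, with form domain $H^1(\Omega)$. Hence, for $\xi\in L^2(Q)$, the problem
$$
-\varphi_t+\tilde D\mathcal A\varphi=\xi,\qquad\varphi(T)=0
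$$
has a solution in the class above. Testing with $\mathcal A\varphi$ gives
$$
\sup_t\|\varphi(t)\|_{H^1(\Omega)}+\|\mathcal A\varphi\|_{L^2(Q)}+\|\varphi_t\|_{L^2(Q)}\le C\|\xi\|_{L^2(Q)},\tag{A.3}
$$
with $C$ independent of $\tilde D$.

Let $r=p/(p-1)$, so that $1/r<2/(n+2)\le1/2$. Choose $q\in(2,\infty)$ with
$$
\frac1r<\frac12-\frac1q<\frac2{n+2}.
$$
By (A.3), $-\varphi_t+d_1\mathcal A\varphi$ is bounded in $L^2(Q)$. So (2.1) and Young's convolution inequality yield $\|\varphi\|_{L^q(Q)}\le C\|\xi\|_{L^2(Q)}$.

Now let $0\le\xi\in L^\infty(Q)$. Testing with $\varphi_-/\tilde D$ on successive time steps shows that $\varphi\ge0$. For $h\ge0$, let $\psi\ge0$ solve the dual problem with right-hand side $\xi1_{\{\varphi>h\}}$. Then $\zeta=\varphi-h-\psi$ satisfies
$$
-\zeta_t+\tilde D\mathcal A\zeta=\xi1_{\{\varphi\le h\}},\qquad \zeta(T)\le0 .
$$
The right-hand side vanishes where $\zeta>0$. Testing with $\zeta_+/\tilde D$ therefore gives $\zeta\le0$, that is, $(\varphi-h)_+\le\psi$. For $h'>h$ we conclude that
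$$
(h'-h)\,|\{\varphi>h'\}|^{1/q}\le\|\psi\|_{L^q(Q)}\le C\|\xi\|_{L^r(Q)}\,|\{\varphi>h\}|^{1/2-1/r}.
$$
Since $q(1/2-1/r)>1$, Stampacchia's iteration lemma [KS80, Chapter II, Lemma B.1] gives
$$
\|\varphi\|_{L^\infty(Q)}\le C\|\xi\|_{L^r(Q)}.\tag{A.4}
$$

*Step 3: passage to the limit.* Let $D_j$ be the averages of $D$ over dyadic time intervals, so that $D_j\to D$ almost everywhere. Let $0\le\xi\in L^\infty(Q)$ vanish after time $t$. The corresponding dual solutions $\varphi_j$ also vanish after $t$. By (A.2),
$$
\int_{Q_t}y^\delta\xi=\int P_\delta\varphi_j\,d\nu_t+\int_Q(D_j-D)\,y^\delta\mathcal A\varphi_j .
$$
The last integral tends to zero by (A.3), since $y^\delta\in L^2(Q)$. The first integral on the right is at most $C\|\xi\|_{L^r}\|\nu_t\|_{\mathcal D}$ by (A.4). It is also at most $C\|\xi\|_{L^2}\|\nu_t\|_*$, by (A.3) and the trace theorem. Take the supremum over $\xi$, and let $\delta\to0$ using Fatou's lemma. □

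To include the backward reaction we use, for $1<q<\infty$, the norms
$$
[w]_{q,\lambda}=\sup_{t\le T}e^{-\lambda t}\|w\|_{L^q(Q_t)}.
$$
Split the time integral at $t-h$ and apply Hölder's inequality to both parts. This gives
$$
e^{-\lambda t}\int_0^t\|w(s)\|_{L^q(\Omega)}\,ds\le\eta_q(\lambda)\,[w]_{q,\lambda},\qquad\eta_q(\lambda)=\inf_{h>0}\big(h^{1-1/q}+T^{1-1/q}e^{-\lambda h}\big).\tag{A.5}
$$
Note that $\eta_q(\lambda)\to0$ as $\lambda\to\infty$.

**Proposition A.2.** *Let $\sigma_i\in\mathcal D$ and $\omega,z_i\in L^1(Q)$ satisfy (A.1) and*
$$
z_i=G_i(\sigma_i-\omega+\ell z_3)\quad(i=1,2),\qquad z_3=G_3(\sigma_3+\omega-\ell z_3).
$$
*Then, with $C$ depending only on $\Omega,T,d_i,\ell,p$,*
$$
\sup_t\sum_{i=1}^2\|z_i(t)\|_{L^1(\Omega)}+\sum_{i=1}^3\|z_i\|_{L^p(Q)}\le C\sum_{i=1}^3\|\sigma_i\|_{\mathcal D}.
$$

*Proof.* All $z_i$ lie in $L^p(Q)$, being heat potentials of elements of $\mathcal D$. By (2.3),
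$$
z_3=G_3(\sigma_1+\sigma_3)-\mathcal Tz_1 .
$$
Apply Lemma A.1 with the data $\sigma_i+\ell z_3$. Together with (A.5), it yields
$$
[z_3]_{p,\lambda}\le C\sum_i\|\sigma_i\|_{\mathcal D}+C\ell\,\eta_p(\lambda)\,[z_3]_{p,\lambda}.
$$
For large $\lambda$ the last term is absorbed. This bounds $z_3$, and Lemma A.1 then bounds $z_1$ and $z_2$. □

### A.2. Proof of uniqueness

Apply Proposition A.2 to $z=c-\hat c$, $\sigma=\mu-\hat\mu$ and
$$
\omega=k(c_1c_2-\hat c_1\hat c_2)=k(c_2z_1+\hat c_1z_2).
$$
Condition (A.1) holds because $c_2,\hat c_1\ge0$. This proves Theorem 2.2 b).

### A.3. Proof of existence

Assume (2.5).

*Step 1: approximation of the data.* Let $\eta>0$. We construct data $0\le\tilde\mu_i\le\mu_i$, $i=1,2$, with bounded fluxes and sources, such that $\tilde h_i=G_i\tilde\mu_i$ satisfies
$$
\|\mu_i-\tilde\mu_i\|_{\mathcal D}\le\eta,\qquad\tilde h_1\tilde h_2\in L^1(Q).\tag{A.6}
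$$
The fluxes and sources are simply truncated. For the initial measures, let $a_i$ be the density of $c_{i0}$ with respect to $\pi=c_{10}+c_{20}$, chosen so that $a_1+a_2=1$ everywhere. Partition $\bar\Omega$ into
$$
E_0=\{a_1a_2>0\},\qquad E_1=\{a_2=0\},\qquad E_2=\{a_1=0\}.
$$
The restriction $\pi_0$ of $\pi$ to $E_0$ is absolutely continuous with respect to $c_{10}\wedge c_{20}$. It therefore vanishes on polar sets, and $\Phi*\pi_0<\infty$ holds $\pi_0$-almost everywhere.

Choose compact sets $F_j\subset E_j$ with $\pi(E_j\setminus F_j)$ small and with $\Phi*\pi_0$ bounded on $F_0$. Let $\tilde c_{i0}$ be the restriction of $c_{i0}$ to $F_0\cup F_i$. The sets $F_j$ are at positive distance from each other, so $\int\Phi*\tilde c_{10}\,d\tilde c_{20}<\infty$. By the semigroup law and (2.1),
$$
\int_QP_{d_1t}\tilde c_{10}\;P_{d_2t}\tilde c_{20}=\iint\!\int_0^TK_{(d_1+d_2)t}(x,y)\,dt\,d\tilde c_{10}(x)\,d\tilde c_{20}(y)\le C\int\Phi*\tilde c_{10}\,d\tilde c_{20}.
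$$
As $\tilde h_i-P_{d_it}\tilde c_{i0}$ is bounded, (A.6) follows.

*Step 2: the case $\ell=0$.* The rate $k\min(a_+,j)\min(b_+,j)$ is bounded, Lipschitz continuous and nondecreasing in $(a,b)$. By Banach's fixed-point theorem, the first two equations with this rate have a solution $c^j\in L^1(Q)^2$. Let $r_j$ be the rate evaluated at $c^j$. Applying (2.2) to $-c_i^j$ gives $c_i^j\ge0$. Hence $c_i^j\le h_i:=G_i\mu_i$ and $\int_Qr_j\le\|\mu_1\|_{\mathcal D}$.

Define $\tilde c^j$ and $\tilde r_j$ in the same way for the data $\tilde\mu$. We show that $(r_j)$ is uniformly integrable by splitting $Q$ into three parts.

First, Lemma A.1 gives $\|c_1^j(\tau)-\tilde c_1^j(\tau)\|_{L^1}\le2\eta$. By the mass balance,
$$
\int_{Q_\tau}r_j\le\int_{Q_\tau}\tilde r_j+3\eta\le k\int_{Q_\tau}\tilde h_1\tilde h_2+3\eta\le4\eta
$$
for some $\tau>0$ independent of $j$.

Second, apply (2.2) to $c_1^j-\tilde h_1=G_1(\mu_1-\tilde\mu_1-r_j)$ and integrate over $\Omega$ at time $T$. This yields
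$$
\int_{\{c_1^j>\tilde h_1\}}r_j\le\eta .
$$

Third, on the remaining set $\{t>\tau,\ c_1^j\le\tilde h_1\}$ the function $\tilde h_1$ is bounded, so $r_j\le C_\eta h_2$.

Altogether, $\int_Er_j\le5\eta+C_\eta\int_Eh_2$ for every measurable $E\subset Q$. Since $\eta$ is arbitrary, $(r_j)$ is uniformly integrable. By compactness of $G_i$, a subsequence of $c^j$ converges in $L^1(Q)^2$ and almost everywhere to some $(c_1,c_2)$. Vitali's theorem gives $r_j\to kc_1c_2$ in $L^1(Q)$. So $(c_1,c_2)$ solves the first two equations with $\ell=0$. It is unique by Lemma A.1.

*Step 3: the general case.* For $y\in L^p(Q)$, let $(c_1[y],c_2[y])$ be the solution from Step 2 with data $\mu_i+\ell y_+$. Define
$$
\Lambda y=G_3\big(\mu_3+kc_1[y]c_2[y]-\ell y_+\big)=G_3(\mu_1+\mu_3)-\mathcal Tc_1[y],\tag{A.7}
$$
where the second equality is (2.3). By Lemma A.1 and (A.5),
$$
[\Lambda y-\Lambda\hat y]_{p,\lambda}\le C\ell\,\eta_p(\lambda)\,[y-\hat y]_{p,\lambda}.
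$$
So $\Lambda$ is a contraction for large $\lambda$. Let $c_3$ be its fixed point. The source $f_3+kc_1c_2-\ell(c_3)_+$ is nonnegative on $\{c_3<0\}$, and (2.2) gives $c_3\ge0$. Thus $(c_1[c_3],c_2[c_3],c_3)$ solves (2.4).

### A.4. Necessity of the capacity condition

Let $c$ be a solution. Put $\nu=c_{10}\wedge c_{20}$ and $w=kc_1c_2\in L^1(Q)$. Then
$$
c_i(t)\ge P_{d_it}\nu-(G_iw)(t),\qquad i=1,2.\tag{A.8}
$$
We show that $\Phi*\nu<\infty$ holds $\nu$-almost everywhere. This implies (2.5): if $\nu(N)>0$, then for large $h$ the restriction of $\nu$ to $N\cap\{\Phi*\nu\le h\}$ is nonzero and has finite energy.

*Step 1: selection of points and scales.* For $0<\tau\le T$ let $F_\tau$ be the measure with density $\int_0^\tau w(s,\cdot)\,ds$. Using closed balls, and with $\delta>0$ to be fixed below, put
$$
E_\tau=\{x\in\operatorname{supp}\nu:\ F_\tau(B(x,r))\le\delta\,\nu(B(x,r))\text{ for all }r>0\}.
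$$
The maximal inequality for Radon measures [Mat95, Theorem 2.19] gives $\nu(\bar\Omega\setminus E_\tau)\le C_n\delta^{-1}\int_{Q_\tau}w$. This tends to zero with $\tau$, so it suffices to consider $x\in E_\tau$.

For $j\in\mathbb Z$ set
$$
m_j(x)=\nu(B(x,2^{-j})),\qquad a_j=2^{j(n-2)}m_j,\qquad b_j=2^ja_j .
$$
Call $j$ a *record* for $x$ if $b_i\le b_j$ for all $i\le j$. At a record, $m_{j-l}\le2^{l(n-1)}m_j$ for all $l\ge0$. Fix $j_0\ge0$ with $2\cdot4^{-j_0}\le\tau$.

*Step 2: reaction at a record scale.* Let $j\ge j_0$ be a record for $x\in E_\tau$. Put $r=2^{-j}$ and
$$
W_j(x)=(r^2,2r^2)\times(\Omega\cap B(x,r)).
$$
Since $\Omega$ is Lipschitz, $|W_j(x)|\ge r^{n+2}/C$. The lower bound in (2.1) gives $P_{d_it}\nu\ge2\kappa r^{-n}m_j$ on $W_j(x)$, with a fixed $\kappa>0$. The upper bound gives
$$
\int_{\Omega\cap B(x,r)}K_{d_is}(x',y)\,dx'\le Ce^{-|x-y|^2/(Cr^2)}\qquad\text{for }0<s\le2r^2 .
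$$
Decomposing into dyadic annuli, we find
$$
\int_{W_j(x)}G_iw\le Cr^2\int e^{-|x-y|^2/(Cr^2)}\,dF_\tau(y)\le C\delta r^2\sum_{l\ge0}e^{-4^l/C}m_{j-l}\le C\delta r^2m_j .
$$
By Chebyshev's inequality, $G_iw$ exceeds $\kappa r^{-n}m_j$ on a subset of $W_j(x)$ of measure at most $C\delta r^{n+2}/\kappa$. We fix $\delta$, independently of $x$, $j$ and $\tau$, so that this is at most $|W_j(x)|/4$.

By (A.8), both $c_1$ and $c_2$ are then at least $\kappa r^{-n}m_j$ on half of $W_j(x)$. Consequently
$$
a_j(x)\le\frac{C}{k\,m_j(x)}\int_{W_j(x)}w .\tag{A.9}
$$

*Step 3: summation.* A ball of radius $2^{-j}$ can be partitioned into at most $C_n$ Borel sets of diameter at most $2^{-j}$. Hence $\int_{B(y,2^{-j})}m_j^{-1}\,d\nu\le C_n$ for every $y$. The time intervals of the sets $W_j$ are disjoint. So (A.9) and Fubini's theorem yield
$$
\int_{E_\tau}\ \sum_{\text{records }j\ge j_0}a_j(x)\,d\nu(x)\le\frac Ck\int_Qw<\infty .
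$$
Since $b_i\to0$ as $i\to-\infty$, the maximum of $b_i$ over $i\le j$ is attained. It is attained at a record $i(j)$, and $a_j\le2^{-j}b_{i(j)}$. Therefore
$$
\sum_{j\ge j_0}a_j\le2\sum_{\text{records }i\ge j_0}a_i+2^{1-j_0}\sup_{i<j_0}b_i<\infty\qquad\nu\text{-a.e. on }E_\tau .
$$
Finally, $\Phi*\nu\le C\big(\nu(\bar\Omega)+\sum_{j\ge0}a_j\big)$. This completes the proof of Theorem 2.2 a).

### A.5. Proof of the $L^2$ estimate

We may assume that $B=\sum_i\|\mu_i-\hat\mu_i\|_*$ is finite. By parts a) and b), the components $c_3$ and $\hat c_3$ are the limits in $L^p(Q)$ of the iterates $y^j$ and $\hat y^j$ of (A.7) for the two sets of data, both started at zero.

Use the $L^2$ estimate of Lemma A.1, the boundedness of $\mathcal T$ on $L^2(Q_t)$, and (A.5). By induction, $y^j-\hat y^j\in L^2(Q)$ and
$$
[y^{j+1}-\hat y^{j+1}]_{2,\lambda}\le CB+C\ell\,\eta_2(\lambda)\,[y^j-\hat y^j]_{2,\lambda}.
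$$
For large $\lambda$ these norms stay below $2CB$. Fatou's lemma gives $\|c_3-\hat c_3\|_{L^2(Q)}\le C'B$. One more application of Lemma A.1 bounds the other two components and proves (2.7). □

## Appendix B. Proof of Proposition 3.1

Let $c^\theta$ be the state for $u_0+\theta v$, and put
$$
z=c^1-c^0,\qquad\bar c=(1-\theta)c^0+\theta c^1,\qquad e=\bar c-c^\theta .
$$
By (2.7), $\|z_1z_2\|_{L^1(Q)}\le C\|v\|^2$, with $C$ independent of $k$ and $M$. We have the identity
$$
(1-\theta)c_1^0c_2^0+\theta c_1^1c_2^1=\bar c_1\bar c_2+\theta(1-\theta)z_1z_2 .
$$
It shows that $\bar c_1\bar c_2\in L^1(Q)$ and that $e$ solves the system of Proposition A.2 with
$$
\omega=k(\bar c_2e_1+c_1^\theta e_2),\qquad\sigma_1=\sigma_2=-\sigma_3=-k\theta(1-\theta)z_1z_2 .
$$
Condition (A.1) holds because $\bar c_2,c_1^\theta\ge0$. Hence
$$
\sup_t\sum_{i=1}^2\|e_i(t)\|_{L^1(\Omega)}+\|e_3\|_{L^{3/2}(Q)}\le kL_0\,\theta(1-\theta)\|v\|^2.\tag{B.1}
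$$
Since $E=(e_1(T),e_2(T))$, this is the first estimate in (3.1).

For the estimates in $H$, let $y$ be either $z$ or $e$. In both cases $y$ solves the system of Proposition A.2 with $\omega=V_1y_1+V_2y_2$. By Lemma 2.6, $\|V_i(t)\|_{L^2}\le CkM$ on $[T/4,T]$, and $N(t)=\|y_1(t)\|_{L^2}+\|y_2(t)\|_{L^2}$ is bounded there.

Restart the equations for $y_1$ and $y_2$ at a time $t_0\in[T/4,T)$. Using $\|P_t\|_{L^1\to L^2}\le Ct^{-3/4}$ and (2.8), we obtain
$$
N(t)\le CB\,(t-t_0)^{-3/4}+CkM\int_{t_0}^t(t-s)^{-3/4}N(s)\,ds,
$$
where
$$
B=\sum_{i=1}^2\Big(\|y_i(t_0)\|_{L^1}+\sup_t\|G_i(\sigma_i1_{(t_0,T)})(t)\|_{L^2}\Big)+\ell\|y_3\|_{L^{3/2}(Q)} .
$$
The singular Gronwall inequality [Hen81, Lemma 7.1.1] gives $N(t)\le C_MB\,(t-t_0)^{-3/4}$, where $C_M$ depends also on $k$ and $M$.

First take $y=z$ and $t_0=T/4$. Then $B\le C\|v\|$ by (2.6) and (2.8). Thus $N\le C_M\|v\|$ on $[T/2,T]$, which proves the Lipschitz estimate for $S$. It also gives $\|(z_1z_2)(t)\|_{L^1}\le C_M\|v\|^2$ on this interval.

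Now take $y=e$ and $t_0=T/2$. The last bound, the integrability of $t^{-3/4}$ and (B.1) give $B\le C_M\theta(1-\theta)\|v\|^2$. At $t=T$ this is the second estimate in (3.1). □
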